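# Power Series Steps with Extrapolation Are Nearly Instance-Optimal for 2-Norm Path Following in Linear and Convex Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a linear or convex quadratic program with $n$ variables, a starting point on its central path, and the task of reducing the duality gap by a factor $e^T$, where $T\ge 1$. Let $D$ be the least total degree of a sequence of polynomial or rational arcs that does this inside the 2-norm neighborhood of radius $\theta<1$. We show that the power series algorithm of Monteiro, Adler and Resende, run with order $r=O(\log(2nT))$ and an adaptive step size, takes $O(r^3D+T)$ iterations. With an added extrapolation step, it solves $O(r^4D)$ linear systems in all. The constants depend only on $\theta$, and arithmetic is exact. Thus, if an arc is charged its degree, one algorithm is within a polylogarithmic factor, on every instance, of every method that follows such arcs in this neighborhood. No method that stays in the neighborhood and uses polynomial arcs of bounded degree has this property. The bounds extend to weighted paths and the corresponding weighted neighborhoods.

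## 1. Introduction

The path following algorithms that grew out of the work of Karmarkar [8] reduce the duality gap by a factor $e^T$ in $O(\sqrt n\,T)$ iterations. Those that stay in a 2-norm neighborhood of the central path move in one of three ways:

- (a) Along line segments of a prescribed short length, e.g. [12].
- (b) Along line segments whose length adapts to the instance, e.g. [9], [11] and [17].
- (c) Along curves, such as truncated power series [13] or ellipses [19].

The worst-case bound does not distinguish these groups, and the examples of Deza, Nematollahi and Terlaky [6] leave little room to improve it. A finer question is whether one algorithm can follow every individual path about as cheaply as that path can be followed.

For line segments much is known. Sonnevend, Stoer and Zhao [16] bound the number of predictor-corrector iterations by a curvature integral, which Monteiro and Tsuchiya [14] study further. For linear programming, Allamigeon, Dadush, Loho, Natura and Végh [2] come within a factor polynomial in $n$ of the fewest segments needed in a wide neighborhood. Dadush, Ma, Natura and Végh [4] show that the trust region method of [9] is optimal up to a constant factor in the 2-norm neighborhood; see the account in [3]. In both results the competitor is piecewise linear. That benchmark can be weak: on a simple linear program, $\Omega(n^{1/4})$ segments are needed where one conic arc suffices.

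This paper lets the competitor use polynomial or rational arcs of arbitrary degrees. It may choose them with full knowledge of the instance, and it pays only the sum of their degrees. We prove that the algorithm of Monteiro, Adler and Resende [13] nearly matches every such competitor. Their algorithm truncates the Taylor series of the weighted barrier path through the current iterate and never takes a centering step. They analyze a constant step size, and they leave the choice of the order and the use of longer steps as practical matters.

With logarithmic order and a simple step size test, the loss against the best competitor is a factor polylogarithmic in $nT$ and an additive $O(T)$ iterations. An extrapolation step removes the additive term. Our factor is larger than the constant of [4], and our algorithms stop at a tolerance rather than at an exact solution. In exchange, the comparison covers all orders at once and includes convex quadratic programming. We know of no earlier comparison with curved steps that avoids a power of $n$.

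The proof shows that a rational arc which stays close to the path forces the path to be analytic in a large complex region. This is in the spirit of Bernstein's inverse theorems in approximation theory [18]. Our covering of an arc by discs follows an idea of Yomdin [20]. Taking the order logarithmic in the tolerance, and the step proportional to the radius of convergence, is standard for Taylor integrators [7].

Section 2 defines the benchmark and shows why the order must grow with $n$. Section 3 analyzes the power series algorithm. Section 4 adds extrapolation, and section 5 discusses the scope of the results.

## 2. Motivation

Products, quotients and elementary functions of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. We consider the pair

$$\text{(P)}\quad \min\ c^\top x+\tfrac12x^\top Qx\quad\text{subject to}\quad Ax=b,\ x\ge0,$$

$$\text{(D)}\quad \max\ b^\top y-\tfrac12x^\top Qx\quad\text{subject to}\quad -Qx+A^\top y+z=c,\ z\ge0.$$

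The data are real, $A$ is $m\times n$, and $Q$ is symmetric positive semidefinite. Let $\mathcal F$ be the set of $w=(x,z)$ that satisfy both systems of equations for some $y$. Let $\mathcal L$ be the subspace parallel to $\mathcal F$, let $W=\{w\in\mathcal F: w>0\}$, and put $f(w)=xz$.

**Assumptions 2.1:**

- (a) $\operatorname{rank}(A)=m$.
- (b) A point $w^0\in W$ is given.
- (c) The tolerance $\epsilon>0$ satisfies $T:=\ln\big((x^0)^\top z^0/\epsilon\big)\ge1$.

Write $\mathcal L_{\mathbb C}=\mathcal L+i\mathcal L$ and $\mathcal F_{\mathbb C}=\mathcal F+i\mathcal L$. Then $\dim\mathcal L=n$ and

$$\overline{\Delta x}^{\top}\Delta z=\overline{\Delta x}^{\top}Q\,\Delta x\ge0\qquad\text{for all }\Delta w\in\mathcal L_{\mathbb C}.\tag{1}$$

By a *linear system* we mean one of the form

$$z\,\Delta x+x\,\Delta z=g,\qquad\Delta w\in\mathcal L_{\mathbb C},\tag{2}$$

where $x,z>0$ need not be feasible. By (1), any solution satisfies

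$$\sum_i\frac{|z_i\Delta x_i|^2+|x_i\Delta z_i|^2}{x_iz_i}\le\sum_i\frac{|g_i|^2}{x_iz_i}.\tag{3}$$

Hence (2) has exactly one solution. The algorithms use only real systems.

The starting point determines weights by

$$\mu^0=\min_if_i(w^0),\qquad s=f(w^0)/\mu^0,\qquad\nu=\sum_is_i .$$

We use the norm $\|h\|^2=\sum_is_i|h_i|^2$ on $\mathbb C^n$, and put $\|h\|^2=\|h_x\|^2+\|h_z\|^2$ for a pair $h=(h_x,h_z)$. Note that $\|h\|_\infty\le\|h\|$. With $\mu(w)=x^\top z/\nu$ and $0<\theta<1$, define

$$\mathcal N(\theta)=\Big\{w\in W:\ \Big\|\frac{f(w)}{\mu(w)s}-\mathbf 1\Big\|\le\theta\Big\}.$$

If $w^0$ is central, then $s=\mathbf 1$, $\nu=n$, and $\mathcal N(\theta)$ is the usual 2-norm neighborhood.

Put $\mu_t=\mu^0e^{-t}$. For each real $t$ there is a unique $w^*(t)\in W$ with $f(w^*(t))=\mu_ts$; see [10], [13]. This is the weighted path through $w^0$, and its gap equals $\epsilon$ at $t=T$. We also use the coordinates

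$$\omega(w,t)=\ln\frac{f(w)}{\mu_ts},\qquad\phi(w)=\frac12\ln\frac xz,$$

in which

$$x=\sqrt{\mu^0s}\;e^{-t/2}e^{\omega/2+\phi},\qquad z=\sqrt{\mu^0s}\;e^{-t/2}e^{\omega/2-\phi}.\tag{4}$$

**Definition 2.2:** An *arc of degree* $d\ge1$ is a map $\sigma\mapsto P(\sigma)/q(\sigma)$ on $[-1,1]$. Here $q$ and the $2n$ components of $P$ are real polynomials of degree at most $d$, and $q$ has no zero in $[-1,1]$. The arc is *polynomial* if $q=1$. A *$\theta$-chain* is a finite family of arcs in $\mathcal N(\theta)$ on which the gap takes every value in $[\epsilon,(x^0)^\top z^0]$. We write $D(\theta)$ for the least sum of degrees of a $\theta$-chain.

Any method that reaches the gap $\epsilon$ along arcs in $\mathcal N(\theta)$ traces a $\theta$-chain, so it uses total degree at least $D(\theta)$. A segment costs 1, an elliptic arc costs 2, and a Taylor polynomial of order $r$ costs $r$, which is also the number of linear systems that define it.

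The next result shows that no fixed order can approach this benchmark.

**Proposition 2.3:** *For every even $n$ there is a linear program with a central starting point and $T=1$ such that, for every $\theta\in(0,1)$:*

(a) $D(\theta)\le2$.

(b) *Every $\theta$-chain of polynomial arcs of degree at most $d$ has $\Omega(n^{1/(4d)}/d)$ arcs. The constant is absolute.*

**Proof:** Minimize $\sum_i(x_{2i-1}-x_{2i})$ subject to $x_{2i-1}+x_{2i}=2$ for $i\le n/2$. The points of $\mathcal F$ are given by

$$x_{2i-1}=1-u_i,\quad x_{2i}=1+u_i,\quad z_{2i-1}=v_i+1,\quad z_{2i}=v_i-1.$$

With $\mu=\mu(w)$, we have

$$\|f-\mu\mathbf 1\|^2=2\sum_i\big[(v_i-u_i-\mu)^2+(1-u_iv_i)^2\big].\tag{5}$$

The central path is $v_i=\sigma$, $u_i=1/\sigma$ for $\sigma>1$. We start at $\sigma=2$, so $\mu^0=3/2$. This proves (a).

For (b), take a polynomial arc in $\mathcal N(\theta)$ on which $\mu\le3/2$. It suffices to show that $\mu$ differs by $O(dn^{-1/(4d)})$ between its endpoints, since we may pass to subarcs. Define $R$ by $(3R)^{4d}=n/32$. We may assume $R\ge4$, for otherwise the claim is trivial.

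By (5), the vector polynomial $g=(1-u_iv_i)_i$ has $\sum_i|g_i|^2\le2$ on $[-1,1]$. A polynomial of degree $k$ exceeds its bound on $[-1,1]$ by at most the factor $(3R)^k$ on $|\sigma|=R$, by Bernstein's lemma [18]. Hence $\sum_i|g_i|^2\le n/16$ on that circle.

If $u_iv_i$ has a zero in $|\sigma|\le R/2$, then $g_i=1$ there, and the mean of $|g_i|^2$ over the circle is at least $3/4$. This happens for at most $n/12$ indices. For each of the other indices, of which there are at least $5n/12$, the logarithmic derivatives of $u_i$ and $v_i$ have modulus at most $4d/R$ on $[-1,1]$. Since $|u_i|\le1$ and $|v_i|\le4$, the difference $v_i-u_i$ varies by at most $40d/R$.

By (5), for one of these indices the two endpoint values of $(v_i-u_i-\mu)^2$ sum to at most $10/n$. So $\mu$ changes by at most $40d/R+\sqrt{20/n}$. $\square$

## 3. The Algorithm and its Complexity

For $w\in W$, the weighted path through $w$ is the curve $w(\alpha)$ with $f(w(\alpha))=(1-\alpha)f(w)$. As in [13], its Taylor polynomial of order $r$ is

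$$w^r(w,\alpha)=w+\sum_{k=1}^r(-\alpha)^k\Delta^{(k)}w.$$

The direction $\Delta^{(k)}w$ solves (2) with $g=f(w)$ for $k=1$, and with $g=-\sum_{j=1}^{k-1}\Delta^{(j)}x\,\Delta^{(k-j)}z$ for $k\ge2$. Multiplying out gives

$$\frac{f(w^r(w,\alpha))}{f(w)}=(1-\alpha)\mathbf 1+\sum_{k=r+1}^{2r}(-\alpha)^kE_k,\qquad E_k=\frac1{f(w)}\sum_{j=k-r}^r\Delta^{(j)}x\,\Delta^{(k-j)}z.\tag{6}$$

Fix $\beta\in(0,1/4]$, for example $\beta=1/4$, and set

$$r=\Big\lceil\log_2\frac{1600\,\nu T}{\beta}\Big\rceil,\qquad\delta=\frac{\beta}{1600\sqrt\nu\,T}.$$

A *series step* from $(w,t)$ takes the largest $\alpha\in\{1/2,1/4,\dots\}$ such that

$$\sum_{k=r+1}^{2r}\alpha^k\|E_k\|\le\delta,\tag{7}$$

and moves to $\big(w^r(w,\alpha),\,t-\ln(1-\alpha)\big)$. Its $r$ linear systems share one matrix, so it costs $O(n^3+n^2r+nr^2)$ arithmetic operations.

```
procedure AdaptiveSeries (A, b, c, Q, ε, β, w⁰)
1   Set (w, t) := (w⁰, 0);
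2   do xᵀz > ε →
3       Replace (w, t) by the result of a series step;
4   od;
end AdaptiveSeries;
```

**Algorithm 3.1** – The power series algorithm with adaptive step size

**Theorem 3.1:** *Under assumptions 2.1, let $K$ be the number of iterations of algorithm 3.1.*

(a) *Every step has $\alpha\ge1/(128\sqrt\nu)$, and $K\le200\sqrt\nu\,T$. The arcs traversed form a $2\beta$-chain.*

(b) *For every $\theta\in(0,1)$, we have $K\le C\,(r^3D(\theta)+T)$, where $C$ depends only on $\theta$.*

The algorithm is not told $\theta$ or $D(\theta)$. Its own arcs have total degree $O(r^4D(\theta)+rT)$. So, up to the term in $T$ and logarithmic factors, rational arcs and a wider radius $\theta$ give no advantage over Taylor polynomials in $\mathcal N(2\beta)$.

The proof also identifies the geometric quantity behind these counts. Let $R^*(t)$ be the largest $R\le1$ such that $w^*$ extends analytically to the disc $|t'-t|<R$ and satisfies $\|\ln(w^*(t')/w^*(t))\|_\infty\le1$ there. Put

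$$I=\int_0^T\frac{dt}{R^*(t)}.$$

**Corollary 3.2:** *Under assumptions 2.1, and with $C$ depending only on $\theta$,*

$$D(2\beta)/r\le K\le C\,I\qquad\text{and}\qquad I\le C\,(r^3D(\theta)+T).$$

The integral $I$ therefore plays, for all orders together, the role that the curvature integral of [16] plays for order one.

The rest of this section proves these two results. We begin with a sufficient condition for a long step. It allows the coordinates to move by a constant in the $\infty$-norm, and asks for a 2-norm bound only on the residual.

**Lemma 3.3:** *Let $w\in W$ satisfy $\|\omega(w,t)\|\le1/4$, and let $0<R\le1$. Suppose that $a(\alpha)\in\mathbb C^{2n}$ is analytic for $|\alpha|<R$, that $a(0)=0$, and that*

$$w\,a\in\mathcal L_{\mathbb C},\qquad\|a\|_\infty\le\tfrac1{16},\qquad\|(\mathbf 1+a_x)(\mathbf 1+a_z)-(1-\alpha)\mathbf 1\|\le\tfrac1{16}.$$

*Then $w(\alpha)$ is analytic for $|\alpha|<R$, with $\|w(\alpha)/w-\mathbf 1\|_\infty\le1/4$. The series step from $w$ has $\alpha\ge R/8$.*

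**Proof:** For $g\in\mathbb C^n$, let $Hg$ be the pair $h$ with $wh\in\mathcal L_{\mathbb C}$ and $h_x+h_z=g$. By (3), $\|Hg\|\le e^{1/4}\|g\|\le\frac43\|g\|$.

Let $g=(\mathbf 1+a_x)(\mathbf 1+a_z)-(1-\alpha)\mathbf 1$ and

$$\Phi(h)=-H(g+a_zh_x+a_xh_z+h_xh_z).$$

On the ball $\|h\|\le1/8$ we have

$$\|\Phi(h)\|\le\tfrac43\big(\tfrac1{16}+\tfrac{\sqrt2}{128}+\tfrac1{128}\big)<\tfrac18 ,$$

and $\Phi$ has Lipschitz constant at most $\frac43\sqrt2\,(\frac1{16}+\frac18)<\frac12$. Its iterates from $0$ converge uniformly to a fixed point $h(\alpha)$, which is analytic and has $h(0)=0$.

The curve $w(\mathbf 1+a+h)$ lies in $\mathcal F_{\mathbb C}$ and has products $(1-\alpha)f(w)$. Its Taylor coefficients obey the recursion above, so it is $w(\alpha)$. This proves the first claim.

Cauchy's inequality now gives $\|\Delta^{(k)}w/w\|_\infty\le R^{-k}/4$, and hence $\|E_k\|\le\sqrt\nu\,rR^{-k}/16$. For $\alpha\le R/4$, the left side of (7) is at most $\sqrt\nu\,2^{-r}\le\delta$. $\square$

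**Proof (Theorem 3.1(a)):** Consider an iterate with $\|\omega(w,t)\|\le\beta$. Lemma 3.3 applies with $a=0$ and $R=1/(16\sqrt\nu)$, which gives the bound on $\alpha$.

The vector $g=e^\omega$ has $\|g-\mathbf 1\|\le e^\beta-1\le1/2$. Its $s$-weighted mean is $\bar g=\mu(w)/\mu_t$. Therefore

$$\|g/\bar g-\mathbf 1\|\le e^\beta(e^\beta-1)\le2\beta\qquad\text{and}\qquad\bar g\le1+1/(2\sqrt\nu).$$

Thus $w\in\mathcal N(2\beta)$. The gap at $w$ is $\epsilon e^{T-t}\bar g$, so another step is taken only if

$$t<T+1/(2\sqrt\nu).\tag{8}$$

As long as $\|\omega\|\le\beta$ holds, there can thus be at most $128\sqrt\nu\,T+65\le200\sqrt\nu\,T$ steps.

Test (7) also holds for every smaller $\alpha$. By (6), all products remain positive along the arc, so the arc lies in $W$, and $\omega$ changes along it by at most $4\delta$ in norm. Since $4\delta\cdot200\sqrt\nu\,T=\beta/2$, induction completes the proof. $\square$

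From now on we fix $\theta$ and a $\theta$-chain of total degree $D=D(\theta)$. The letters $C,C_0,C_1$ denote constants that are at least 1 and depend only on $\theta$. The value of $C$ may change between occurrences. Put $\Theta=(1+\theta)/(1-\theta)$.

**Lemma 3.4:** *Let $w,\hat w\in W$ satisfy $\|\omega(w,t)\|\le\Theta$ and $\|\omega(\hat w,\hat t)\|\le\Theta$. Then:*

(a) $\|\ln(\hat w/w)\|_\infty\le|\hat t-t|+\ln(2\nu)+2\Theta$.

(b) *If $\hat t=t$, then $\|\phi(\hat w)-\phi(w)\|\le C$ and $\|\hat w/w-\mathbf 1\|\le C$.*

**Proof:** By (1), $\hat x^\top z+x^\top\hat z\le x^\top z+\hat x^\top\hat z$. Keep one term on the left and divide by $x_iz_i$ or by $\hat x_i\hat z_i$. This gives (a).

The same inequality can be written as

$$\sum_i2\sqrt{f_i\hat f_i}\,\big(\cosh(\hat\phi_i-\phi_i)-1\big)\le\sum_i\Big(\sqrt{f_i}-\sqrt{\hat f_i}\Big)^2.$$

If $\hat t=t$, the left side is at least $\mu_te^{-\Theta}\|\hat\phi-\phi\|^2$, and the right side is at most $\mu_te^\Theta\Theta^2$. Together with (4), this gives (b). $\square$

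A *guide of radius $R$* at a real point $t_0$ is an analytic map $v$ from the disc $|t-t_0|<R$ to $\mathcal F_{\mathbb C}$ with three properties:

- No coordinate of $v$ vanishes.
- $v(t)\in W$ for real $t$.
- $\|\omega(v(t),t)\|\le\Theta$ on the whole disc.

Logarithms are continued analytically from the real diameter. The guide is *steady* if also $\|\ln(v(t)/v(t_0))\|_\infty\le1$ on the disc.

**Lemma 3.5:** *Suppose that there is a steady guide of radius $R\le1$ at $t_0$. Then the conclusions of lemma 3.3 hold, with radius $R/C$, for every $w\in W$ with $\|\omega(w,t_0)\|\le1/4$.*

**Proof:** Let $\eta\le1/4$. For $|\alpha|<\eta R$ put $t=t_0-\ln(1-\alpha)$, so that $|t-t_0|\le2\eta R$. Define

$$p=v(t)/v(t_0)-\mathbf 1,\qquad\lambda=v(t_0)/w,\qquad a=\lambda p .$$

Then $wa=v(t)-v(t_0)\in\mathcal L_{\mathbb C}$. The Schwarz lemma gives $\|p\|_\infty\le C\eta$, and shows that $\Delta\omega=\omega(v(t),t)-\omega(v(t_0),t_0)$ has $\|\Delta\omega\|\le C\eta$. Lemma 3.4(b) gives $\|\lambda-\mathbf 1\|\le C$.

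Since $(\mathbf 1+p_x)(\mathbf 1+p_z)=(1-\alpha)e^{\Delta\omega}$, the residual in lemma 3.3 equals

$$(1-\alpha)(e^{\Delta\omega}-\mathbf 1)+(\lambda_x-\mathbf 1)p_x+(\lambda_z-\mathbf 1)p_z+(\lambda_x\lambda_z-\mathbf 1)p_xp_z .$$

Its norm is at most $C\eta$, and so is $\|a\|_\infty$. It remains to choose $\eta$ small enough. $\square$

The next lemma is the central one. It turns the competitor's arcs into guides whose radii are limited by only $O(D)$ points, whatever the dimension.

**Lemma 3.6:** *There is a set $\Sigma\subset[0,T]$ that contains $0$ and $T$, has at most $16D+2$ points, and has the following property. Write $\rho(t)=\operatorname{dist}(t,\Sigma)$. At each $t_0\in[0,T]\setminus\Sigma$ there is a guide $v$ of radius $\rho(t_0)/C_1$ with*

$$\|\ln(v(t)/v(t_0))\|_\infty\le16DT.\tag{9}$$

**Proof:** If the gap is constant on an arc, we put the corresponding value of $t$ into $\Sigma$, provided it lies in $[0,T]$, and discard the arc.

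In any other arc, of degree $d$, substitute $\sigma=2\tau/(1+\tau^2)$ and clear denominators. This gives a rational map $\Gamma=\tilde P/\tilde q$ with numerator and denominator of degree $2d$. It sends $\mathbb R\cup\{\infty\}$ onto the arc, and its finite values lie in $\mathcal F_{\mathbb C}$. The polynomial $M=\tilde P_x^\top\tilde P_z$ has degree exactly $4d$ and no real zero. Define

$$g=\mu(\Gamma)=\frac{M}{\nu\tilde q^2},\qquad G=\frac{f(\Gamma)}{g\,s}-\mathbf 1=\frac{\nu\tilde P_x\tilde P_z}{Ms}-\mathbf 1,\qquad B(\tau)=\prod_\zeta\frac{\tau-\zeta}{\tau-\bar\zeta},$$

where $\zeta$ runs, with multiplicity, over the $2d$ zeros of $M$ in the upper half-plane.

On the extended real line, $\|G\|\le\theta$ and $|B|=1$. Since all components of $G$ share the denominator $M$, the map $BG$ has no pole in the upper half-plane, and $G/B$ has none in the lower. The maximum principle gives

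$$\|G\|\le\theta\max(|B|,1/|B|).\tag{10}$$

Call $\tau$ *exceptional* if it is a critical point of $g$, a zero of $\tilde qM$, or a solution of $B=1$. In particular $\infty$ is exceptional. There are at most $8d+6d+2d$ exceptional points. Put into $\Sigma$ every number $\ln(\mu^0/|g(\tau)|)$, with $\tau$ exceptional, that lies in $[0,T]$. Do this for all arcs, and add $0$ and $T$.

Now let $t_0\in[0,T]\setminus\Sigma$ and $\rho=\rho(t_0)$. Choose an arc and a real $\tau_0$ with $g(\tau_0)=\mu_{t_0}$. For $|t-t_0|<\rho$ we have $\operatorname{Re}t\in[0,T]\setminus\Sigma$, so $\mu_t$ is not the image under $g$ of an exceptional point. A rational map is a covering away from its critical values. Hence there is an analytic function $\tau(t)$ on this disc with

$$g(\tau(t))=\mu_t,\qquad\tau(t_0)=\tau_0 .$$

It avoids all exceptional points. By uniqueness of the lift, it is real for real $t$. Set $v(t)=\Gamma(\tau(t))$.

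The function $B(\tau(t))$ is analytic, omits $0$ and $1$, and has modulus 1 at $t_0$. By Schottky's theorem [1], such a function is bounded by an absolute constant on $|t-t_0|\le\rho/2$. The Schwarz lemma then gives

$$|B(\tau(t))-B(\tau_0)|\le C|t-t_0|/\rho$$

on that smaller disc. By (10), for a suitable $C_1\ge4$,

$$\|G(\tau(t))\|\le(1+\theta)/2\qquad\text{for }|t-t_0|<2\rho/C_1 .$$

On this disc no coordinate of $v$ vanishes, and $\omega=\ln(\mathbf 1+G)$ has norm at most $\Theta$. So $v$ is a guide.

It remains to prove (9). Each coordinate of $\Gamma$ is finite and nonzero at $\infty$. It is therefore a constant times at most $2d$ factors $(\tau-\zeta_1)/(\tau-\zeta_2)$, where $\zeta_1$ is one of its zeros and $\zeta_2$ one of its poles.

Let $|t-t_0|<\rho/C_1$ and $\rho'=\min(\rho/C_1,1)$. On the disc of radius $\rho'$ about $t$, the function $\tau(\cdot)$ is injective, because the exponential is. Each factor is thus a univalent function $\chi$ without zeros on that disc. Koebe's one-quarter theorem [1] gives $|\chi'(t)/\chi(t)|\le4/\rho'$. Hence $\|v'/v\|_\infty\le8d/\rho'$. Integrating from $t_0$ gives the bound $8d(1+\rho)\le16DT$. $\square$

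If $D>2^r$, theorem 3.1(b) follows from part (a). We therefore assume $D\le2^r$, so that the right side of (9) is at most $4^r$. The next two lemmas improve this crude bound.

**Lemma 3.7:** *The guide of lemma 3.6 is steady on the disc of radius $\min(\rho(t_0),r)/(Cr^2)$ about $t_0$.*

**Proof:** Let $\rho_1=\min(\rho(t_0),r)/C_1$, and let $h$ be a component of $\ln(v(t)/v(t_0))$. On the disc of radius $\rho_1$ we have $|h|\le4^r$. On its real diameter, lemma 3.4(a) gives $|h|\le Cr$.

The two-constants theorem [1], applied to either half-disc, gives $|h|\le(Cr)^{1-\varpi}4^{r\varpi}$, where $\varpi$ is the harmonic measure of the semicircle. Explicitly,

$$\varpi(t)=\frac2\pi\Big|\arg\frac{\rho_1+(t-t_0)}{\rho_1-(t-t_0)}\Big|\le\frac{2|t-t_0|}{\rho_1}.$$

Thus $|h|\le16Cr$ for $|t-t_0|\le\rho_1/r$. By the Schwarz lemma, $|h|\le1$ for $|t-t_0|\le\rho_1/(16Cr^2)$. $\square$

Far from $\Sigma$, a guide is nearly a straight line in logarithmic coordinates. The reason is that, for $\mu>0$, every solution of $f(w)=\mu s$ in $\mathcal F_{\mathbb C}$ is real. This fact is well known in linear programming [5]. We use a quantitative form of it after $\mu$ has made one full turn around the origin.

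**Lemma 3.8:** *There is a constant $C_0$ such that, if $\rho=\rho(t_0)\ge C_0r$, the guide $v$ of lemma 3.6 has the following properties.*

(a) *It is steady on the disc of radius $1/C$ about $t_0$.*

(b) *For $0\le h\le\rho/C$,*

$$\|\phi(v(t_0+2h))-2\phi(v(t_0+h))+\phi(v(t_0))\|\le C.$$

**Proof:** Let $\rho_1=\rho/C_1$, and write $\omega(t)$ and $\phi(t)$ for the coordinates (4) of $v(t)$. The constants $C$ below do not depend on $C_0$, which we take large. Consider the rectangle

$$|\operatorname{Re}t-t_0|\le\rho_1/4,\qquad|\operatorname{Im}t|\le2\pi .$$

It lies within distance $\rho_1/2$ of $t_0$. Cauchy's inequality gives $\|\omega'\|\le C/\rho$ on it, and hence $\|\operatorname{Im}\omega\|\le C/\rho$.

On the upper side of the rectangle, (4) yields

$$\operatorname{Im}x_i\,\operatorname{Im}z_i=|x_iz_i|\,\big(\sin^2(\operatorname{Im}\omega_i/2)-\sin^2(\operatorname{Im}\phi_i)\big).$$

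The sum over $i$ is nonnegative by (1), since $\operatorname{Im}v\in\mathcal L$. Also $|x_iz_i|$ is within a factor $e^\Theta$ of $|\mu_t|s_i$. Therefore

$$\|\sin\operatorname{Im}\phi\|\le C/\rho<1/2\qquad\text{on the upper side.}$$

By continuity, each $\operatorname{Im}\phi_i$ stays within $\pi/6$ of a single multiple of $\pi$ there. Call that multiple $2\pi\kappa_i$, and put $\chi(t)=\phi(t)-\kappa t$. Then $\|\operatorname{Im}\chi\|\le C/\rho$ on the upper side and, by symmetry, on the lower side. By (9), $\|\operatorname{Im}\chi\|\le3\sqrt\nu\,4^r\le8^r$ on the whole rectangle.

The function $\|\operatorname{Im}\chi\|$ is subharmonic. On the boundary, and hence inside, it is bounded by the harmonic function

$$\frac C\rho+2\cdot8^r\cos\Big(\frac{\operatorname{Im}t}6\Big)\frac{\cosh((\operatorname{Re}t-t_0)/6)}{\cosh(\rho_1/24)}.$$

For $|\operatorname{Re}t-t_0|\le\rho_1/8$, the second term is at most $4\cdot8^re^{-\rho_1/48}\le2^{-r}\le1/\rho$.

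The derivative of an analytic map at the center of a unit disc has norm at most twice the supremum of the norm of its imaginary part. Consequently

$$\|\phi'(t)-\kappa\|\le C/\rho\qquad\text{for }|\operatorname{Re}t-t_0|\le\rho_1/16,\ \ |\operatorname{Im}t|\le1.\tag{11}$$

This proves (b).

Integrating (11) from $t_0$ to $t_0+\rho_1/16$ and using lemma 3.4(a), we get $\|\kappa\|_\infty\le1+Cr/\rho\le C$. Then (4) and (11) give $\|v'/v\|_\infty\le C$ for $|t-t_0|\le1$, which proves (a). $\square$

Call $t$ *near* if $\rho(t)<C_0r$, and *far* otherwise. Lemmas 3.5, 3.7 and 3.8(a) show that a series step from an iterate $(w,t)$ has

$$\alpha\ge\frac{\rho(t)}{Cr^2}\quad\text{if $t$ is near},\qquad\alpha\ge\frac1C\quad\text{if $t$ is far}.\tag{12}$$

The first bound is trivial for $t\in\Sigma$. For $t>T$ it follows from (8) and theorem 3.1(a).

**Lemma 3.9:** *Let $N\ge1$, and let $0\le t_1<t_2<\cdots$ satisfy (8) and*

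$$t_{k+1}-t_k\ge\max\big(1/(128\sqrt\nu),\ \rho(t_k)/N\big).$$

*Then the sequence has $O(NrD)$ terms.*

**Proof:** The terms with $\rho\le1/\sqrt\nu$ lie in $|\Sigma|$ intervals of length $2/\sqrt\nu$, so there are $O(D)$ of them. For $j\ge0$, the terms with $2^j<\sqrt\nu\,\rho\le2^{j+1}$ lie in $2|\Sigma|$ intervals of length $2^j/\sqrt\nu$. They are at least $2^j/(N\sqrt\nu)$ apart, so there are $O(ND)$ of them. Since $\rho\le T$, at most $r$ values of $j$ occur. $\square$

**Proof (Theorem 3.1(b)):** A step increases $t$ by at least $\alpha$. By (12) and lemma 3.9, $O(r^3D)$ steps start at near points. By (12) and (8), $O(T)$ steps start at far points. $\square$

**Proof (Corollary 3.2):** The first inequality follows from theorem 3.1(a).

The path $w^*$ is itself a steady guide of radius $R^*(t)$. By lemma 3.5, a step from $t$ has length at least $R^*(t)/C$. We claim that $R^*(t')\le4R^*(t)$ whenever $|t'-t|\le R^*(t)$. This is clear if $|t'-t|>R^*(t')/4$. Otherwise the Schwarz lemma at $t'$ shows that $w^*$ is steady on the disc of radius $R^*(t')/4$ about $t$, which gives the claim.

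Each step inside $[0,T]$ therefore contributes at least $1/C$ to $I$. By (8) there are $O(1)$ other steps, and $I\ge1$. Hence $K\le CI$.

For the last inequality, apply lemma 3.3 with $a=0$ at $w^*(t)$. It gives $1/R^*(t)\le C\sqrt\nu$, which suffices if $D>2^r$. Otherwise lemmas 3.5, 3.7 and 3.8(a) give $1/R^*(t)\le Cr^2/\rho(t)$ at near points and $1/R^*(t)\le C$ at far points. Finally,

$$\int_0^T\min\big(\sqrt\nu,\ r^2/\rho(t)\big)\,dt=O(r^3D).\qquad\square$$

## 4. Power Series Algorithm with Extrapolation

The term $T$ cannot be dropped from theorem 3.1. Consider minimizing $x^2/2$ over $x\ge0$. The central path is the segment $x=z=\sqrt\mu$, so $D=1$. For $0\le\alpha\le1$, the Taylor polynomial of order $r$ of $\sqrt{1-\alpha}$ is at least $\binom{2r}r4^{-r}\ge1/(2\sqrt r)$. At least $T/\ln(4r)$ such steps are therefore needed.

Lemma 3.8(b) suggests the remedy, which is to extrapolate $\phi$ linearly. To return to the path we use a damped Newton method in logarithmic coordinates. That method, and the merit function in lemma 4.2, are due to Permenter [15]. We give the short analysis in the weighted form that we need.

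Let $(w^a,t^a)$ be an earlier iterate, called the *anchor*. A *jump* from $(w,t)$ sets

$$\bar t=2t-t^a,\qquad\psi=2\phi(w)-\phi(w^a),$$

and repeats the following at most $7r$ times.

1. Put $\bar x=\sqrt{\mu_{\bar t}s}\,e^\psi$ and $\bar z=\sqrt{\mu_{\bar t}s}\,e^{-\psi}$. Find the point $\hat w\in\mathcal F$ with $\bar z\hat x+\bar x\hat z=2\mu_{\bar t}s$, which takes one linear system. Write $\hat x=\bar x(\mathbf 1+\xi)$ and $\hat z=\bar z(\mathbf 1-\xi)$.
2. If $\|\xi\|^2\le\beta/4$, the jump *succeeds* and returns $(\hat w,\bar t)$. Otherwise replace $\psi$ by $\psi+\xi/(2+2\|\xi\|^2)$.

If no repetition succeeds, the jump *fails* and the iterate is left unchanged.

```
procedure ExtrapolatedSeries (A, b, c, Q, ε, β, w⁰)
1   Set (w, t) := (w⁰, 0);
2   do xᵀz > ε →
3       Set (wᵃ, tᵃ) := (w, t);
4       Replace (w, t) by the result of a series step;
5       do xᵀz > ε and the jump from (w, t) succeeds →
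6           Replace (w, t) by the result of the jump;
7       od;
8   od;
end ExtrapolatedSeries;
```

**Algorithm 4.1** – The power series algorithm with extrapolation

We call one pass through lines 3–7 a *cycle*. Within a cycle, each successful jump doubles $t-t^a$.

**Theorem 4.1:** *Under assumptions 2.1, all iterates of algorithm 4.1 lie in $\mathcal N(2\beta)$. The algorithm reaches a gap of at most $\epsilon$ after at most $200\sqrt\nu\,T$ series steps and successful jumps. For every $\theta\in(0,1)$, it solves at most*

$$C\,r^4D(\theta)$$

*linear systems, including those of failed jumps, where $C$ depends only on $\theta$. For a central starting point and $\beta=1/4$, this is $O\big(D(\theta)\log^4(2nT)\big)$.*

The proof needs one more lemma.

**Lemma 4.2:** *For each $C_2$ there is a $C_3$ with the following property. If $r\ge C_3$ and the initial $\psi$ satisfies $\|\phi(w^*(\bar t))-\psi\|\le C_2$, then the jump succeeds.*

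**Proof:** Let $u=\phi(w^*(\bar t))-\psi$ and $V=\sum_is_i(\cosh u_i-1)$. Applying (1) to $\hat w-w^*(\bar t)$ gives

$$\sum_is_i(1+\xi_i-e^{u_i})(1-\xi_i-e^{-u_i})\ge0,$$

that is,

$$\sum_is_i\,\xi_i\sinh u_i\ge V+\tfrac12\|\xi\|^2.\tag{13}$$

In particular $\|\xi\|^2\le4\|\sinh u\|^2\le4V(V+2)$.

Put $\eta=1/(2+2\|\xi\|^2)$, so that $\eta\|\xi\|_\infty\le1/4$. By Taylor's formula, (13), and the bound $\cosh u_i\le1+V$, the next value of $V$ is at most

$$V-\eta\big(V+\tfrac12\|\xi\|^2\big)+\eta^2\|\xi\|^2(1+V)\le(1-\eta/2)V.$$

The initial $V$ is bounded in terms of $C_2$. So $V\le1/10$ holds after a number of repetitions that depends only on $C_2$. From then on $\|\xi\|^2\le9V<1$, and each repetition multiplies $V$ by at most $7/8$. After at most $6r$ further repetitions, $9V\le\beta/4$. $\square$

**Proof (Theorem 4.1):** A successful jump returns a point $\hat w\in W$ with

$$\|\omega(\hat w,\bar t)\|=\|\ln(\mathbf 1-\xi^2)\|\le\beta/2 .$$

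It increases $t$ at least as much as the series step of its cycle did. The series steps together add at most $\beta/2$ to $\|\omega\|$. The induction in the proof of theorem 3.1(a) therefore applies. It gives the first two claims, as well as (8).

Each cycle has at most one failed jump, so at most $14r2^r$ systems are solved. This proves the last claim if $D>2^r$, or if $r$ is bounded by a constant depending on $\theta$. We exclude these cases, so that (12) and lemma 4.2 are available.

*Cycles with a near anchor.* By (12) and lemma 3.9, there are $O(r^3D)$ such cycles. A successful jump from $t$ in one of them has length $h=t-t^a\ge\rho(t^a)/(Cr^2)$. Hence

$$\rho(t)\le\rho(t^a)+h\le(Cr^2+1)h .$$

Lemma 3.9 bounds the total number of these jumps by $O(r^3D)$ as well.

*Cycles with a far anchor.* Let $v$ be the guide at $t^a$, and consider a jump with $h=t-t^a\le\rho(t^a)/C$. By lemma 3.4(b), the values of $\phi$ at $w^a$, $w$ and $w^*(\bar t)$ are within $C$ of its values at $v(t^a)$, $v(t^a+h)$ and $v(t^a+2h)$, respectively. Lemma 3.8(b) then gives $\|\phi(w^*(\bar t))-\psi\|\le C$, and the jump succeeds by lemma 4.2.

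So every such cycle, except possibly the last, increases $t$ by at least $\rho(t^a)/C$. By lemma 3.9 there are $O(rD)$ of them. Each attempts at most $r$ jumps, because $t-t^a$ starts at $1/(128\sqrt\nu)$ or more, doubles with each success, and is less than $2T$ at each attempt.

In all there are $O(r^3D)$ series steps and attempted jumps. Each solves at most $7r$ linear systems. $\square$

## 5. Concluding Remarks

Proposition 2.3 shows that polynomial arcs in $\mathcal N(\theta)$ need degree $\Omega(\log n/\log\log n)$ to come within a polylogarithmic factor of $D(\theta)$ on all instances. For a central starting point, theorem 3.1 shows that order $O(\log(2nT))$ suffices, up to the term $T$. When $T$ is polynomial in $n$, this determines the order needed to within a factor $\log\log n$.

The restriction to the 2-norm neighborhood matters. On the chord between the central points with parameters $\mu$ and $\mu/2$, every product $x_iz_i$ is at least $\mu/2$ and their average is at most $\mu$. So $O(T)$ segments always suffice in the one-sided wide neighborhood. An analogue of theorem 3.1 for that neighborhood would give $O(r^3T)$ iterations on every problem, which is not to be expected in view of [6]. Our theorems make no comparison with methods that leave $\mathcal N(\theta)$, and these include most practical codes.

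We have counted iterations and linear systems in exact arithmetic, allowing square roots, logarithms and exponentials. We make no claim about bit complexity, and we do not improve the worst-case bound $O(\sqrt n\,T)$. Algorithm 3.1 belongs to the class with which it is compared whenever $2\beta\le\theta$. Algorithm 4.1 keeps its iterates in the neighborhood, but does not construct arcs across its jumps.

The exponents of $r$ are probably not the best possible. It would be interesting to know whether a constant factor, which [4] attains against line segments, can be attained against arcs of all degrees.
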